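# Certified Correction of Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-correction methods overwrite noisy labels with the predictions of a classifier trained on noisy data. If this classifier is $\epsilon$-close to the noisy conditional probability, and the Tsybakov condition holds with exponent $\lambda$, then only an $O(\epsilon^\lambda)$ fraction of the corrected labels differ from the Bayes labels. Neither hypothesis is observable. We ask for an error bound that is computed from $n$ noisy validation examples and stays valid when both hypotheses fail. We determine the smallest such bound for every accuracy, margin exponent, smoothness and number of labels per example. The result is sharp up to constants, with a logarithmic gap when $\lambda$ is an even integer.

The answer is governed by $p$, the smallest even integer larger than $\lambda$. With no assumption on the distribution, certifying the $\epsilon^\lambda$ guarantee takes exactly $p$ independent labels per example, and is possible down to $\epsilon\asymp n^{-1/(\lambda+2p)}$. With one label and smoothness $\beta$ in dimension $d$, the limit is $n^{-1/(\lambda+2+(1-1/p)d/\beta)}$. This is polynomially finer than the scale that can be learned from the same sample. The same algorithm verifies the Tsybakov condition itself.

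## 1. Introduction

Large training sets contain wrong labels, and a common remedy is to let a model repair them. One trains a *noisy classifier* $f$ on the corrupted data and overwrites the labels that it contradicts. A wrong correction is then fed back into training, and without clean labels nobody sees it happen.

Zheng et al. (2020) explained why the remedy can work. Suppose that $f$ is uniformly $\epsilon$-close to the noisy conditional probability, and that the data satisfy the Tsybakov condition with exponent $\lambda$. Then the probability that a label is correct and yet receives low confidence is $O(\epsilon^\lambda)$.

Their aim was to give such methods "self-assurance". The theorem alone cannot do so, because both of its hypotheses concern an unknown function. To check the Tsybakov condition on CIFAR10, they put a trained network in place of that function and measured $\lambda\approx1.04$. This check presumes that a network is accurate, which is the point in doubt. The same difficulty affects fast-rate theorems for plug-in classifiers in general.

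We therefore ask for a *certificate*: a number, computed from noisy labels, that bounds the correction error with high probability. It must be valid for every classifier, whether or not the Tsybakov condition holds. It should also be small when the two hypotheses happen to be true.

Let $p$ be the smallest even integer larger than $\lambda$, and let each of $n$ validation examples carry $L$ independent noisy labels. For $\lambda$ not an even integer, the table gives the smallest order of $\epsilon$ at which the bound $O(\epsilon^\lambda)$ can be certified.

| Assumption | Labels per example | Smallest certifiable $\epsilon$ |
|---|---|---|
| None | $L<p$ | a constant |
| None | $L\ge p$ | $n^{-1/(\lambda+2p)}$ |
| Smoothness $\beta$, dimension $d$ | $L=1$ | $n^{-1/(\lambda+2+(1-1/p)d/\beta)}$ |

Thus two labels suffice when $\lambda<2$, and four are needed when $2<\lambda<4$. A better margin gives a stronger guarantee, but the cost of checking it jumps at each even value of $\lambda$.

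We make two contributions:

- We determine the optimal size of a certificate, including the range of $\epsilon$ below these thresholds. We also show how finely the Tsybakov condition can be verified, and that the classifier's confidence values are necessary for the optimal rate.
- We give one algorithm that attains this rate for every input distribution and every order of smoothness, without knowing $\epsilon$.

### 1.1. Related Work

Fast rates under the margin condition were established by Tsybakov (2004) and, for plug-in rules, by Audibert and Tsybakov (2007). Reeve and Kabán (2019) and Cannings et al. (2020) treat noisy labels. Hanneke et al. (2026) give the optimal rate for VC classes. These works assume the condition. Data-dependent bounds (Koltchinskii, 2006) and learning with abstention (Bousquet and Zhivotovskiy, 2021) avoid the assumption, but they pay the full complexity of a reference class. Our certificate compares with the Bayes classifier, at scales where it cannot be learned from the validation sample.

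Barber (2020) showed that one label per example does not allow assumption-free confidence intervals of vanishing length for a conditional probability. Lee and Barber (2021) obtain such intervals from repeated inputs. Johnson et al. (2024) estimate a model's squared error from pairs of labels, and Ahdritz et al. (2025) extend this to higher moments. We use their idea of multiplying independent labels. To our knowledge, the optimal rate for certifying Bayes labels, and the number of labels it requires, were not known.

Our tools come from nonparametric inference. Robins and van der Vaart (2006) build confidence balls by estimating a squared norm. Lepski et al. (1999) found the exponent $1-1/p$ for estimating even $L_p$ norms in white noise, and used moment-matching priors for lower bounds. Canonne et al. (2022) and Kania et al. (2025) study tests whose null hypothesis tolerates small errors. Juditsky and Nemirovski (2002) showed that testing positivity is nearly as hard as estimation, which anticipates our Corollary 2. In our problem the margin decides which moment must be tested at each confidence level, and the input distribution is arbitrary.

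## 2. The Main Theorem: The Optimal Width of a Certificate

We first define certificates and state the main theorem for binary labels. We then prove its lower bound, extend it to multiple classes, and apply it to the Tsybakov condition. The upper bound is proved in Section 3.

### 2.1. Preliminaries and Assumptions

Let $\mu$ be any probability distribution on $[0,1]^d$, and write $\mu(h)=\int h\,d\mu$. The true conditional probability is $\eta(x)=\Pr(y=1\mid x)$. The *correct label* is the Bayes prediction $h^*(x)=\mathbf 1\{\eta(x)>1/2\}$.

**Assumption 1 (Smoothness).** We have $\eta\in\Sigma_\beta$ for a known $\beta\ge0$. The class $\Sigma_0$ contains all measurable functions into $[0,1]$, so $\beta=0$ means no assumption. For $\beta>0$, the class $\Sigma_\beta$ contains those whose Hölder $C^\beta$ norm is at most a known $\Lambda$. We take $\Lambda$ to be at least a constant depending on $d$ and $\beta$.

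**The noisy label setting.** A label $i$ is flipped to $j$ with probability $\tau_{ij}$, where $\kappa=1-\tau_{01}-\tau_{10}>0$. The noisy conditional probability is $\tilde\eta=\kappa\eta+\tau_{01}$. Hence
$$\tilde\eta-\Delta=\kappa(\eta-1/2),\qquad\text{where }\Delta=(1+\tau_{01}-\tau_{10})/2.$$
We take $\Delta$ as known. It equals $1/2$ for symmetric noise of any level. Some knowledge of the noise is needed in general (Bakshi and Maity, 2023), and Section 3.1 allows an inexact value.

The noisy classifier is a fixed measurable function $f$ with values in $[0,1]$. The corrected label and its error are
$$\tilde y_{new}(x)=\mathbf 1\{f(x)>\Delta\},\qquad \mathrm{err}=\mu(\tilde y_{new}\ne h^*).$$

The validation sample consists of $n\ge2$ independent points $x_i\sim\mu$. Given the points, their labels $\tilde y_i^1,\dots,\tilde y_i^L$ are independent Bernoulli variables with mean $\tilde\eta(x_i)$. Each label thus comes from a fresh draw of both the true label and the noise.

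We treat $\mu$ as known. This is automatic when auditing a finite dataset, since $\mu$ is then the uniform distribution on its inputs. For $\beta=0$ the knowledge is unnecessary (Section 3.1).

**Definition 1 (Certificate).** Fix $\alpha\in(0,1/2)$. A *certificate* is a nonnegative, possibly randomized function $B$ of $\mu$, $f$ and the validation sample such that
$$\Pr[\mathrm{err}\le B]\ge1-\alpha\quad\text{for all }\mu,\ \text{all }f,\ \text{and all }\eta\in\Sigma_\beta .$$

**Definition 2 (Width).** Fix $C,\lambda>0$ and $t_0\in(0,1/2)$. For $\epsilon\in[0,1]$, let $\mathcal G(\epsilon)$ be the set of triples $(\mu,\eta,f)$ with $\eta\in\Sigma_\beta$ that satisfy
$$\|f-\tilde\eta\|_\infty\le\epsilon,\qquad \mu(|\eta-1/2|\le t)\le Ct^\lambda\quad\text{for }0<t\le t_0 .$$
The second inequality is the Tsybakov condition. The *width* of $B$ is $\sup_{\mathcal G(\epsilon)}\mathbb E B$. We write $W_n^*(\epsilon)$ for the infimum of the width over all certificates.

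Constants hidden in $\lesssim$ and $\asymp$ may depend on $d,\beta,\Lambda,L,\alpha,C,\lambda,t_0,\kappa$ and on the moment order $p$. They do not depend on $n$, $\epsilon$, the scale $u$, or the triple. We use the convention $0^0=1$.

### 2.2. The Main Theorem

Let $p_\lambda=2\lfloor\lambda/2\rfloor+2$. For even $p\ge2$, let $j_p=\lceil p/L\rceil$, the least number of examples that carry $p$ labels. For $\beta>0$ and a scale $0<u\le1$, put
$$\rho=d/\beta,\qquad N_u=nu^{\lambda+\rho},\qquad \zeta_p(u)=\Big(u^{2p-\rho}\max\{N_u^{j_p},N_u^{p}\}\Big)^{-1/2}.$$
For $\beta=0$, put $\zeta_p(u)=(nu^{\lambda+2p})^{-1/2}$ if $p\le L$, and $\zeta_p(u)=\infty$ otherwise. Finally, define
$$\omega(u)=u^\lambda\min\Big\{1,\ \min_{p=2,4,\dots,p_\lambda}\big[(\epsilon/u)^p+\zeta_p(u)\big]\Big\},\qquad W_n(\epsilon)=\sup_{0<u\le1}\omega(u).$$

**Theorem 1.** *For every $\beta\ge0$, $L\ge1$ and $\epsilon\in[0,1]$, and every $\lambda>0$ that is not an even integer,*
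$$W_n^*(\epsilon)\asymp W_n(\epsilon).$$
*One certificate attains this rate for all $\epsilon$ simultaneously. If $\lambda$ is an even integer, then $W_n(\epsilon)\lesssim W_n^*(\epsilon)\lesssim W_n(\epsilon)\log n$.*

**Implication of the theorem.** The points with confidence of order $u$ have mass at most of order $u^\lambda$. A test of the $p$-th moment of $\tilde\eta-f$ can miss wrong labels among them in two ways. A fraction $(\epsilon/u)^p$ is masked by the permitted inaccuracy of $f$, and a fraction $\zeta_p(u)$ is masked by sampling noise. The theorem says that no method does better than choosing the best moment at each scale.

To make the rate explicit, define
$$\epsilon_p=n^{-1/(\lambda+D_p)},\qquad D_p=\min_{j\in\{j_p,p\}}\Big[\frac{2p}{j}+\rho\Big(1-\frac1j\Big)\Big],\qquad \epsilon_\infty=n^{-1/(\lambda+2+\rho)}.$$
For $\beta=0$ we take $D_p=2p$ if $p\le L$, $D_p=\infty$ otherwise, and $\epsilon_\infty=1$. In all cases $\epsilon_p\le\epsilon_\infty$, and $\zeta_p(u)\ge1$ for $u\le\epsilon_p$. For $\beta>0$, the number $\epsilon_\infty$ is the learning scale: the minimax excess risk without a lower bound on the density is of order $\epsilon_\infty^{1+\lambda}$ (Audibert and Tsybakov, 2007).

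**Corollary 1.** *With $p=p_\lambda$,*
$$\max\{\epsilon^\lambda,\ \epsilon^{p-2}\epsilon_p^{\lambda+2-p}\}\le W_n(\epsilon)\le\epsilon^\lambda+\epsilon_p^\lambda .$$
*So if $\lambda$ is not an even integer, a certificate of width $O(\epsilon^\lambda)$ exists if and only if $\epsilon\gtrsim\epsilon_{p_\lambda}$. If $\lambda<2$, then $W_n^*(\epsilon)\asymp\epsilon^\lambda+\epsilon_2^\lambda$.*

*Proof.* For $\epsilon>0$ we have $\omega(\epsilon)=\epsilon^\lambda$. The second lower bound matters only when $\epsilon\le\epsilon_p$. It then follows by evaluating $\omega$ at $\epsilon_p$, where $\zeta_p\ge1$.

For $u\le\max(\epsilon,\epsilon_p)$, the upper bound follows from $\omega(u)\le u^\lambda$. For larger $u$, the index $j$ attaining $D_p$ gives $\zeta_p(u)\le(\epsilon_p/u)^{j(\lambda+D_p)/2}\le(\epsilon_p/u)^p$. Hence $\omega(u)\le u^{\lambda-p}(\epsilon^p+\epsilon_p^p)\le\epsilon^\lambda+\epsilon_p^\lambda$. The remaining claims follow from Theorem 1, since $\lambda+2-p>0$ when $\lambda$ is not an even integer. ∎

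This proves the table in the introduction. The gain over the learning scale depends on access to the confidence values of $f$.

**Corollary 2.** *Suppose a certificate depends on $f$ only through the function $\tilde y_{new}$. Then for every fixed even $p$, its width is $\gtrsim\epsilon_p^\lambda$, even when $\epsilon=0$.*

For $\beta>0$ we have $D_p\to2+\rho$. Certifying perfect hard labels is therefore, up to a factor $n^{o(1)}$, possible only at the learning scale. For $\beta=0$ the width stays bounded away from zero for every fixed $L$.

#### 2.2.1. Proof of Theorem 1

**Preliminary Lemmata.** Lemma 1 shows that frequent small errors can imitate the low moments of rare large errors. Lemma 2 uses this to hide wrong labels from every certificate.

**Lemma 1.** *For each even $p\ge2$ there is $c_p>0$ with the following property. If $\theta\in[0,1]$ and $0<q\le c_p\theta^{p-2}$, then there are symmetric random variables $V_0,V_1$ such that:*

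1. *$|V_0|\le\theta/2$, $|V_1|\le2$, and $\Pr[V_1=-1]=\Pr[V_1=-2]=q$;*
2. *$\mathbb EV_1^k=\mathbb EV_0^k$ for $k<p$;*
3. *$|\mathbb EV_1^k-\mathbb EV_0^k|\lesssim q2^k$, uniformly in $k\ge p$.*

*Proof.* For $p=2$, let $V_0=0$. Let $V_1$ take each of the values $\pm1,\pm2$ with probability $q$, and be zero otherwise.

For $p>2$, put $m=p/2-1$ and $z_i=\theta^2i/(4m)$ for $0\le i\le m$. Let $V_0^2$ be uniform on these nodes, and let $\ell_i$ be their Lagrange polynomials. For $z\in\{1,4\}$ we have $|\ell_i(z)|\le A\theta^{-2m}$, where $A=(16m)^m$. Obtain the law of $V_1^2$ by adding to the law of $V_0^2$ the signed measure
$$2q\Big[\delta_1+\delta_4-\sum_i\big(\ell_i(1)+\ell_i(4)\big)\delta_{z_i}\Big].$$
This measure annihilates all polynomials of degree at most $m$. The sum is a probability measure when $4qA\theta^{-2m}\le1/(m+1)$.

Give both variables an independent uniform sign. Their odd moments vanish, and their even moments agree up to order $p-2$. For even $k\ge p$, the difference is at most $2q\big(1+2^k+2(m+1)A\big)$. ∎

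Fix a smooth function $\chi_0$ with values in $[0,1]$ that vanishes on $[0,1/2]^d$ and equals $1$ at the corner $(1,\dots,1)$. Write $\eta^b=b+(1-b)\chi_0$.

**Lemma 2.** *Let $p$ be even, $0<u\le\epsilon_\infty$, $\theta=\min(1,\epsilon/u)$, and $\bar q=\min(\theta^{p-2},\zeta_p(u))>0$. If $\beta>0$, assume also that $\bar q\ge u^{\rho/2}$. Then every certificate satisfies $\mathbb EB\gtrsim u^\lambda\bar q$ on some triple in $\mathcal G(\epsilon)$ with $\eta>1/2$ and $f>\Delta$ everywhere. The same holds if $\mathrm{err}$ is replaced by $\mu(\eta=1/2)$ in Definition 1.*

*Proof.* **Construction.** Divide $[0,1/2]^d$ into $M=m_0^d$ cubes of side $h=1/(2m_0)$.

- If $\beta>0$, take $m_0=\lceil Hu^{-1/\beta}\rceil$ and $a=h^\beta/8$. The constant $H\ge1$ will be chosen last.
- If $\beta=0$, take $a=u/8$, and let $m_0$ be as large as needed.

Let $\mu$ spread mass $w=\min(1,C)(a/2)^\lambda$ evenly over the cube centers, and put the rest at the corner. Then $a\le u/8$ and $w\le u^\lambda$. Once $H$ is fixed, we also have $w\gtrsim u^\lambda$.

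Let $\chi_i$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside cube $i$ and equal to $1$ at its center. Set
$$\eta=\eta^{1/2+a}+a\sum_{i=1}^MV^{(i)}\chi_i,\qquad f=\kappa\eta^{1/2+a}+\tau_{01}.$$
Under the *null prior* the $V^{(i)}$ are independent copies of $V_0$. Under the *alternative prior* they are independent copies of $V_1$. We apply Lemma 1 with $q=c\bar q$ for a small constant $c$.

Every such $\eta$ lies in $\Sigma_\beta$, because for $\beta>0$ the bumps have width $h$ and height at most $h^\beta/4$. Under the null prior, $\|f-\tilde\eta\|_\infty\le a\theta/2\le\epsilon$ and $\eta\ge1/2+a/2$. Since $\eta=1$ at the corner, the choice of $w$ gives the Tsybakov condition. So every null triple lies in $\mathcal G(\epsilon)$.

**Divergence at one center.** Adding label noise cannot increase the Kullback–Leibler divergence, so we may work with clean labels. Condition on the validation inputs. The labels at different centers are then independent under both priors.

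Consider a center with $m$ labels. Use as reference the law under which they are independent with mean $b=1/2+a$. Let $\xi_s=(y_s-b)/(b(1-b))$. Under the reference law these variables are independent and centered, with $|\xi_s|\le8/3$ and $\mathbb E\xi_s^2\le5$. The two mixtures have densities
$$\Pi_i=\mathbb E_{V_i}\prod_{s=1}^m(1+aV_i\xi_s),\qquad i=0,1 .$$
By the symmetry of $V_0$ and the AM–GM inequality, $\Pi_0\ge(1-2a^2)^{m/2}\ge e^{-2a^2m}$. Orthogonality of the products of the $\xi_s$, together with Lemma 1, gives
$$\mathbb E(\Pi_1-\Pi_0)^2\lesssim q^2\sum_{k\ge p}\binom mk(20a^2)^k\lesssim q^2a^{2p}\binom mp e^{20a^2m}.$$
The last step uses $\binom mk\le\binom mp\binom{m-p}{k-p}$. The divergence is at most $\mathbb E[(\Pi_1-\Pi_0)^2/\Pi_0]$, and so it is $\lesssim q^2a^{2p}\binom mp e^{22a^2m}$.

**Total divergence.** We have $m=L\nu$, where the number $\nu$ of validation points at the center is binomial with mean $N=nw/M$. A set of $p$ labels involves between $j_p$ and $p$ points, so
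$$\binom{L\nu}{p}\le\sum_{j=j_p}^p\binom\nu j\binom{Lj}{p}.$$
For $s=e^{22a^2L}$, the binomial law gives $\mathbb E\big[\binom\nu j s^\nu\big]\le(Ns)^je^{N(s-1)}$.

Moreover $Na^2\le1$. For $\beta>0$ this holds because $Na^2\le nu^{\lambda+\rho+2}$ and $u\le\epsilon_\infty$. For $\beta=0$ it holds once $M$ is large. Thus $N(s-1)\lesssim1$, and summing over the centers gives
$$\mathrm{KL}\lesssim q^2u^{2p}\max_{j\in\{j_p,p\}}(nu^\lambda)^jM^{1-j},$$
with a constant that does not depend on $H$ or $M$.

For $\beta>0$, the right side is at most $q^2/\zeta_p(u)^2\le c^2$, since $M\ge u^{-\rho}$. For $\beta=0$, it tends to $q^2/\zeta_p(u)^2\le c^2$ as $M\to\infty$. By Pinsker's inequality, we can fix $c$ so that the two laws of the sample are within $1/8$ in total variation.

**Conclusion.** For $\beta>0$ we have $qM\ge cu^{\rho/2}H^du^{-\rho}\ge cH^d$. Choose $H$, or $M$ when $\beta=0$, so that $qM\ge32$. By Chebyshev's inequality, under the alternative prior at least $qM/2$ centers have $V^{(i)}=-2$ with probability at least $7/8$. The corrected label is wrong at each of them.

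Validity then forces $B\ge wq/2$ with probability at least $7/8-\alpha\ge3/8$. Under the null prior, this event has probability at least $1/4$. Some null triple therefore has $\mathbb EB\ge wq/8$. For the last claim, count the centers with $V^{(i)}=-1$, at which $\eta=1/2$. ∎

**Proof of Theorem 1 using the Lemmata.** The upper bound is Theorem 3 below. For the lower bound, we show that $W_n^*(\epsilon)\gtrsim\omega(u)$ for every $u$.

First, $W_n^*(\epsilon)\gtrsim\epsilon^\lambda$. To see this, take $\eta=\eta^{1/2-\epsilon/4}$ and $f=\kappa\eta^{1/2+\epsilon/4}+\tau_{01}$. Put mass $\min(1,C)(\epsilon/4)^\lambda$ at the origin and the rest at the corner. This triple lies in $\mathcal G(\epsilon)$, and its error equals the mass at the origin.

*Case 1: $u\le\epsilon$.* Here $\omega(u)\le\epsilon^\lambda$.

*Case 2: $\epsilon<u\le\epsilon_\infty$.* Put $\theta=\epsilon/u$. If $\zeta_p(u)<\theta^p$ for every even $p\le p_\lambda$, then $\omega(u)\le2u^\lambda\theta^{p_\lambda}\le2\epsilon^\lambda$. Otherwise, let $p\ge2$ be the least even number with $\zeta_p(u)\ge\theta^p$. The terms of orders $p$ and $p-2$ in $\omega$ (the latter read as the constant $1$ when $p=2$) give
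$$\omega(u)\le2u^\lambda\min(\theta^{p-2},\zeta_p(u))=2u^\lambda\bar q .$$
If $\beta>0$, then $u^2N_u\le1$, so $\zeta_{p'}(u)\ge u^{\rho/2}$ for every even $p'$. Also, $\theta^{p-2}$ either equals $1$ or exceeds $\zeta_{p-2}(u)$. Hence $\bar q\ge u^{\rho/2}$. In either setting Lemma 2 applies.

*Case 3: $u>\max(\epsilon,\epsilon_\infty)$.* This requires $\beta>0$. With $p=p_\lambda$,
$$u^\lambda\zeta_p(u)\le u^{\lambda+\rho/2}(\epsilon_\infty/u)^{p(\lambda+2+\rho)/2}\le\epsilon_\infty^{\lambda+\rho/2}.$$
So $\omega(u)\le\epsilon^\lambda+\epsilon_\infty^{\lambda+\rho/2}$. Since $\zeta_2(\epsilon_\infty)\ge\epsilon_\infty^{\rho/2}$, Lemma 2 with order $2$ at scale $\epsilon_\infty$ shows that the last term is $\lesssim W_n^*(\epsilon)$. ∎

*Proof of Corollary 2.* Apply Lemma 2 with $u=\epsilon=\epsilon_p$, so that $\bar q=1$. In the resulting triple, replace $f$ by $\tilde\eta$. The new triple lies in $\mathcal G(0)$. Both triples have $\tilde y_{new}\equiv1$, so the law of $B$ is unchanged. ∎

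### 2.3. Multiclass Setting

Suppose there are $N_c$ classes and a known invertible transition matrix $T$. Now $\eta(x)$ and $f(x)$ are probability row vectors, and $\tilde\eta=\eta T$. Each coordinate of $\eta$ lies in $\Sigma_\beta$. The corrected label is $\arg\max_i(fT^{-1})_i$.

In the definition of $\mathcal G(\epsilon)$, we require $\max_i\|f_i-\tilde\eta_i\|_\infty\le\epsilon$. We impose the Tsybakov condition on the gap between the two largest coordinates of $\eta$, with $t_0<1$.

**Theorem 2.** *Theorem 1 holds in the multiclass setting, with constants that also depend on $N_c$ and $T$.*

The proof is in the supplementary material. The certificate counts all wrong corrections. These include the points where the Bayes label is neither the observed label nor the prediction, which Zheng et al. (2020) leave as an additive term $\Psi$.

### 2.4. Verifying the Tsybakov Condition

We can now say when it is legitimate to read the Tsybakov condition off a trained network. Let $\lambda$ not be an even integer.

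**Corollary 3.** *The output $B$ of Procedure 1 below has the following property for all $\mu$, $f$ and $\eta\in\Sigma_\beta$. With probability at least $1-\alpha$,*
$$\mu(|\eta-1/2|\le t)\le\mu(|f-\Delta|\le2\kappa t)+B\quad\text{for all }t\ge0 .$$
*On $\mathcal G(\epsilon)$, the right side has mean $\lesssim t^\lambda+W_n(\epsilon)$. Conversely, suppose $\epsilon\le\epsilon_p$ for some fixed even $p$. Then every upper confidence bound for $\mu(\eta=1/2)$ that is valid over $\Sigma_\beta$ has width $\gtrsim W_n(\epsilon)$.*

*Proof.* The first two claims follow from Theorem 3 and from (1) and (2) below. For the converse, repeat the proof of the lower bound in Theorem 1, using the last claim of Lemma 2. The only step that did not use that lemma was the bound $\epsilon^\lambda$. For $\epsilon>0$, it now follows from Lemma 2 with order $p$ at scale $u=\epsilon$, where $\bar q=1$. ∎

The confidence histogram of $f$ therefore verifies the condition, with a larger constant, for $t\gtrsim W_n(\epsilon)^{1/\lambda}$. In the stated range of $\epsilon$, no method reaches a smaller order of $t$. When $\beta=0$, that range is all of $[0,1]$, as one sees by taking $p>L$.

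## 3. The Algorithm: Moment Tests for Overconfidence

Let $r=\tilde\eta-f$ be the residual, and let $g=|f-\Delta|$ be the confidence. Call $f$ *overconfident* on the set $O=\{|r|\ge g/2\}$. Outside $O$,
$$\operatorname{sign}(\tilde\eta-\Delta)=\operatorname{sign}(f-\Delta)\quad\text{and}\quad|\tilde\eta-\Delta|>g/2. \tag{1}$$
In particular, $\mathrm{err}\le\mu(O)$. The algorithm bounds $\mu(O)$ one confidence level at a time. The levels are
$$A_u=\{u<g\le2u\},\qquad u\in\mathcal U=\{1/2,1/4,\dots\}.$$
Call an even $p$ with $2\le p\le p_\lambda$ *admissible* if $\beta>0$ or $p\le L$.

When $\beta=0$, the construction is explicit. A product of $p$ centered labels at $x$ has mean $r(x)^p$, so we take
$$w_u=\mu(A_u),\qquad S_{u,p}=\frac1n\sum_{i=1}^n\mathbf 1\{x_i\in A_u\}\prod_{s=1}^p\big(\tilde y_i^s-f(x_i)\big),\qquad\sigma_{u,p}^2=\frac{w_u}{n}.$$

When $\beta>0$, we collect the $p$ labels from $j$ nearby points. We take $j=p$ if $N_u\ge1$ and $j=j_p$ otherwise, and set $\sigma_{u,p}^2=w_uN_u^{1-j}/n$. These statistics use a Poisson number of validation points, with mean $n/2$. The next lemma states what we need in both cases.

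**Lemma 3.** *There are weights $w_u$, determined by $\mu$ and $f$, and statistics $S_{u,p}$ for admissible $p$, with the following property. For every $\eta\in\Sigma_\beta$ there are numbers $b_u\in[0,w_u]$ such that:*

- *(a) $\mu(O)\le\mu(g=0)+\sum_ub_u$, and $w_u\lesssim\mu(A_u)+u^\lambda$;*
- *(b) $u^pb_u\lesssim\mathbb ES_{u,p}\lesssim w_u\|r\|_\infty^p$;*
- *(c) for every $\gamma>0$, the standard deviation of $S_{u,p}$ is at most $\gamma\,\mathbb ES_{u,p}+C_\gamma\sigma_{u,p}$.*

*The constants depend only on $d,\beta,\Lambda,L,\lambda$ and, in (c), on $\gamma$.*

For $\beta=0$ this is immediate with $b_u=\mu(O\cap A_u)$. Indeed, $\mathbb ES_{u,p}=\mu(\mathbf 1_{A_u}r^p)$, and the variance is at most $w_u/n$. The case $\beta>0$ is proved in the supplementary material.

> **Procedure 1** `Certify`
>
> **Input:** $f$, $\mu$, $\Delta$, the validation sample, $\alpha$, $\beta$, $\Lambda$, and a claimed exponent $\lambda$.
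>
> 1. If $\beta>0$, draw $n'\sim\mathrm{Poisson}(n/2)$. If $n'>n$, return $1$. Otherwise keep the first $n'$ points.
> 2. For each $u\in\mathcal U$, set $\hat b_u=\min\big\{w_u,\ \min_{p\text{ admissible}}Ku^{-p}(|S_{u,p}|+\sigma_{u,p})\big\}$.
> 3. Return $B=\mu(g=0)+2\sum_u\hat b_u$.

The constant $K$ depends only on $\alpha$ and the constants of Lemma 3. A wrong claim about $\lambda$ can make $B$ larger, but does not affect its validity.

**Theorem 3.** *For $K$ large enough, Procedure 1 has the following properties.*

1. *For all $\mu$, $f$ and $\eta\in\Sigma_\beta$, we have $\Pr[\mu(O)\le B]\ge1-\alpha$.*
2. *For every $\epsilon$ and every triple in $\mathcal G(\epsilon)$, we have $\mathbb EB\lesssim W_n(\epsilon)$. If $\lambda$ is an even integer, this holds with an extra factor $\log n$.*

*Proof.* The early return in step 1 is always valid. By Chebyshev's inequality, it has probability at most $2/n$. Also $W_n(\epsilon)\ge\omega(n^{-1/\lambda})=1/n$. It therefore suffices to analyze the procedure on an untruncated Poisson sample.

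*Validity.* Fix $u$ with $w_u>0$ and an admissible $p$, and put $R=\mathbb ES_{u,p}$. By (c) and Chebyshev's inequality,
$$\Pr[S_{u,p}<R/2-K'\sigma_{u,p}]\le\max(2\gamma,C_\gamma/K')^2 .$$
Choose $\gamma$ and then $K'$ so that the right side is at most $\alpha/p_\lambda$. There are at most $p_\lambda/2$ admissible orders. By (b), a large enough $K$ thus gives $\Pr[\hat b_u<b_u]\le\alpha/2$ for each $u$.

No union bound over $u$ is needed. Put $b=\sum_ub_u$, which is finite by (a). Then
$$\mathbb E\sum_ub_u\mathbf 1\{\hat b_u<b_u\}\le\alpha b/2 .$$
By Markov's inequality, this sum is at most $b/2$ with probability at least $1-\alpha$. On that event $\sum_u\hat b_u\ge b/2$, and (a) gives $B\ge\mu(O)$.

*Width.* On $\mathcal G(\epsilon)$ we have
$$\|r\|_\infty\lesssim\epsilon,\qquad\mu(g\le t)\lesssim(t+\epsilon)^\lambda\quad\text{for all }t\ge0. \tag{2}$$
By (a), the term $\mu(g=0)$ and the scales $u<\epsilon$ together contribute $\lesssim\epsilon^\lambda\le W_n(\epsilon)$.

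For $u\ge\epsilon$ we have $w_u\lesssim u^\lambda$. Substituting this into the definition of $\sigma_{u,p}$ gives $\sigma_{u,p}\lesssim u^{\lambda+p}\zeta_p(u)$. By (b) and (c),
$$u^{-p}\,\mathbb E\big(|S_{u,p}|+\sigma_{u,p}\big)\lesssim u^\lambda\big[(\epsilon/u)^p+\zeta_p(u)\big].$$
Hence $\mathbb E\hat b_u\lesssim\omega(u)$.

It remains to sum over $\mathcal U$. Replace the sums in the definition of $\omega$ by maxima, which lowers it by a factor of at most $2$. At each $u$, the result equals one of a bounded number of monomials in $u$. Their exponents are $\lambda$, $\lambda-p$, $\lambda/2-p$ (from $j=1$), and
$$\lambda-p-j\lambda/2-\rho(j-1)/2<0\qquad\text{(from }j\ge2).$$
If $\lambda$ is not an even integer, none of these exponents is zero. For each monomial, the values on $\mathcal U$ that do not exceed $W_n(\epsilon)$ then form a geometric series. So $\sum_u\omega(u)\lesssim W_n(\epsilon)$.

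If $\lambda$ is an even integer, the scales below $n^{-1/\lambda}$ contribute $O(1/n)$, and there are $O(\log n)$ other scales. ∎

### 3.1. Auditing a Deep Network

The case $\beta=0$ needs no theory of the network or of the data. One fixes the trained network, draws $n$ inputs at random from the dataset, and obtains $L$ fresh labels for each. Procedure 1 then bounds the fraction of wrongly corrected labels in the whole dataset. If $\lambda<2$, as reported for CIFAR10, two labels give width $O(\epsilon^\lambda+n^{-\lambda/(\lambda+4)})$ in any dimension.

**Remark 1 (Unknown $\mu$).** For $\beta=0$, merge $\{g=0\}$ and all levels with $u<n^{-1/\lambda}$ into one group, and bound its contribution by its mass. Replace each mass $w$ by $K''(\hat w+1/n)$, where $\hat w$ is the empirical frequency and $K''\ge2$. By Chebyshev's inequality, this is at least $w$ with probability at least $1-4/K''$. Its mean is $K''(w+1/n)$, and $1/n\le u^\lambda$ on the remaining levels. With the merged group included in the sum of step 3, the proof of Theorem 3 applies with larger constants.

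**Remark 2 (Inexact threshold).** Suppose the procedure is run with a value $\hat\Delta$ such that $|\hat\Delta-\Delta|\le\xi$. Part 1 of Theorem 3 holds for any threshold. Consider any rule that outputs $\mathbf 1\{f>\hat\Delta\}$ whenever $|f-\hat\Delta|>2\xi$. By (1), with probability at least $1-\alpha$, its error is at most $B+\mu(|f-\hat\Delta|\le2\xi)$. With $\hat\Delta=1/2$ and a suitable $\xi$, this covers the binary likelihood ratio test of Zheng et al. (2020).

## 4. Conclusion

We have determined how tightly the error of label correction can be bounded from noisy data, when neither the classifier nor the margin condition is taken on trust. The margin exponent fixes the order of the moment that must be tested. That order in turn fixes how many labels, or how much smoothness, certification requires.

A logarithmic gap remains when $\lambda$ is an even integer. For $\beta>0$, our upper bound uses the input distribution, and the optimal rate without it is open. We have not optimized the constants or run experiments.

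## Supplementary Material

### A. Proof of Lemma 3 for $\beta>0$

Because $\mu$ is arbitrary, the residual may be large on a light part of a small cube and still average to zero over the cube. We therefore test each cube at every dyadic mass, with a bounded number of test functions per mass.

**Step 1: Pieces.** Let $\mathcal V$ be the span of $f$ and the polynomials of degree less than $\beta$. Let $\mathcal V^l$ be the span of products of $l$ elements of $\mathcal V$. Fix a bound $J=J(d,\beta,\lambda)$ on $\dim\mathcal V^l$ for $l\le p_\lambda$. Fix $\xi\in(0,1]$ such that
$$l2^l(1+2^l)\xi\le1/(8J)\quad\text{for all }l\le p_\lambda .$$

Let $v\in\mathcal U$. By Taylor's theorem, there is a grid of $O(v^{-\rho})$ cubes, on each of which $\tilde\eta$ is within $\xi v$ of a polynomial of degree less than $\beta$. A *piece of level $v$* is an intersection of $A_v$ with one of these cubes that has positive mass.

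All pieces are disjoint, and they cover $\{g>0\}$ up to a null set. On a piece of level $v$, we have $|r-P|\le\xi v$ for some $P\in\mathcal V$.

**Step 2: Cells and groups.** A *cell* is a pair $(Q,\phi)$, where $Q$ is a piece and $\phi\in\{\mu(Q),\mu(Q)/2,\mu(Q)/4,\dots\}$ is the cell's weight. The cell is *bad* if $\mu(O\cap Q)\ge\phi$. If $Q$ has level $v$, assign the cell to group $u$, where $u$ is the largest element of $\mathcal U$ with
$$u\le v\quad\text{and}\quad u^{\lambda+\rho}\le\phi .$$
Let $w_u$ be the total weight of group $u$, and let $b_u$ be the total weight of its bad cells.

If $\mu(O\cap Q)>0$, the heaviest bad cell of $Q$ has weight at least $\mu(O\cap Q)/2$. All lighter cells are also bad, so the bad cells of $Q$ have total weight at least $\mu(O\cap Q)$. This proves the first part of (a).

Pieces of level $u$ contribute at most $2\mu(A_u)$ to $w_u$. There are $O(u^{-\rho})$ pieces of higher level. Their cells in group $u$ have weight below $(2u)^{\lambda+\rho}$, so each such piece contributes at most $2(2u)^{\lambda+\rho}$. This proves the second part of (a).

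**Step 3: Test functions.** Fix a cell $(Q,\phi)$ of level $v$. Let $\mathcal P$ be the set of measurable functions $\psi$ supported on $Q$ with $|\psi|\le1/\phi$ and $\mu(|\psi|)\le1$. Define the seminorm
$$\|h\|=\sup_{\psi\in\mathcal P}\mu(\psi h).$$
It is monotone in $|h|$, and $\|h\|\le\sup_Q|h|$.

For each $l\le p_\lambda$, there are $\psi_{l,1},\dots,\psi_{l,J}\in\mathcal P$ such that
$$\|h\|\le2\sum_{i=1}^J|\mu(\psi_{l,i}h)|\quad\text{for all }h\in\mathcal V^l. \tag{3}$$
This is the barycentric spanner argument of Awerbuch and Kleinberg (2008). The functionals $h\mapsto\mu(\psi h)$ form a bounded subset of the dual of $\mathcal V^l$. Among them, choose a basis of their span whose absolute determinant is at least half the supremum. By Cramer's rule, each of the functionals has coefficients at most $2$ in absolute value in this basis. Padding with zero functions gives (3). The choice does not involve $\eta$.

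Now suppose the cell is bad, and let $E=O\cap Q$. The function $\operatorname{sign}(r^l)\mathbf 1_E/\mu(E)$ lies in $\mathcal P$, so $\|r^l\|\ge(v/2)^l$. On $Q$,
$$|r^l-P^l|\le l\xi v(|r|+v)^{l-1}\le l2^l\xi(|r|^l+v^l).$$
By the choice of $\xi$, this gives $\|r^l-P^l\|\le\|r^l\|/(8J)$. Applying (3) to $P^l$, we obtain
$$2\sum_i|\mu(\psi_{l,i}r^l)|\ge\|r^l\|-(2J+1)\|r^l-P^l\|\ge\|r^l\|/2 .$$
Every bad cell therefore satisfies
$$\max_i|\mu(\psi_{l,i}r^l)|\ge(v/2)^l/(4J). \tag{4}$$

**Step 4: The statistic.** Let the cell belong to group $u$, and take $j$ as in Section 3. Write $p=l_1+\dots+l_j$ with positive parts that differ by at most one. Each part is at most $L$, since $j\ge j_p$. All odd parts are equal, and there is an even number of them because $p$ is even.

For $i\le J$ and $s\le j$, define
$$\varphi_{s,i}=\begin{cases}\psi_{l_s,i}&\text{if }l_s\text{ is odd},\\ J^{-1}\sum_{i'}|\psi_{l_s,i'}|&\text{if }l_s\text{ is even}.\end{cases}$$
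Both functions lie in $\mathcal P$. For a validation example $z=(x,\tilde y^1,\dots,\tilde y^L)$, put
$$Z_{s,i}(z)=\varphi_{s,i}(x)\prod_{m=1}^{l_s}\big(\tilde y^m-f(x)\big).$$
Summing over ordered tuples of distinct validation examples, define
$$U_i=(2/n)^j\sum_{(z_1,\dots,z_j)}\prod_{s=1}^jZ_{s,i}(z_s),\qquad U_{Q,\phi}=\sum_{i=1}^JU_i,\qquad S_{u,p}=\sum_{(Q,\phi)\text{ in group }u}\phi\,U_{Q,\phi}.$$

We use the multivariate Mecke formula (Last and Penrose, 2017). For a Poisson sample of mean size $n/2$, it states that the expected sum of a bounded function over ordered $j$-tuples of distinct examples is $(n/2)^j$ times its mean at $j$ independent examples. Hence
$$\mathbb EU_i=\prod_{s=1}^j\mu(\varphi_{s,i}r^{l_s}).$$
The factors with even $l_s$ are nonnegative, and the others form an even power. So $0\le\mathbb EU_i\le\|r\|_\infty^p$. For a bad cell, (4) gives an index $i$ with $\mathbb EU_i\ge(v/2)^p(4J^2)^{-j}$. Since $v\ge u$, summing over the group proves (b).

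**Step 5: The variance.** Expand $U_i^2$ according to which examples the two tuples share, and apply the Mecke formula again. Pairs of tuples that share no example contribute $(\mathbb EU_i)^2$. Each of the at most $(p+1)^p$ other patterns shares some number $k\ge1$ of examples. It contributes $(2/n)^k$ times a product of $k$ factors $\mathbb E[Z_{s,i}Z_{s',i}]$ and $2(j-k)$ factors $\mathbb EZ_{s,i}$. These satisfy
$$|\mathbb E[Z_{s,i}Z_{s',i}]|\le1/\phi,\qquad|\mathbb EZ_{s,i}|\le1 .$$
Put $N=n\phi/2$, so that $N\ge N_u/2$.

*Case 1: $N_u<1$.* Each pattern contributes at most $N^{-k}\le N^{-1}(2/N_u)^{j-1}$.

*Case 2: $N_u\ge1$.* Here $j=p$. All the means $\mathbb EZ_{s,i}$ equal one number $m$, and $\mathbb EU_i=m^p$. Each pattern contributes at most $N^{-k}m^{2(p-k)}$. Let $\gamma'\in(0,1]$. If $N^{-1}\le\gamma'm^2$, this is at most $\gamma'm^{2p}$. Otherwise it is at most
$$(\gamma'N)^{-p}\le\gamma'^{-p}N^{-1}(2/N_u)^{p-1}.$$

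In both cases, for every $\gamma>0$,
$$\operatorname{sd}(\phi\,U_{Q,\phi})\le\gamma\phi\,\mathbb EU_{Q,\phi}+C_\gamma\sqrt{\phi N_u^{1-j}/n}.$$
Within one piece, we add these standard deviations. The weights are geometric, so $\sum\sqrt\phi\le4\sqrt{\sum\phi}$. Different pieces are disjoint, so their contributions are independent under Poisson sampling. The triangle inequality in $\ell_2$ then gives
$$\operatorname{sd}(S_{u,p})\le\gamma\,\mathbb ES_{u,p}+4C_\gamma\sqrt{w_uN_u^{1-j}/n},$$
which is (c). ∎

### B. Proof of Theorem 2

The proofs of Lemma 3 and Theorem 3 use only that the labels lie in $[0,1]$, that their conditional mean is Hölder smooth when $\beta>0$, and, for the width, that (2) holds. They also apply when all levels are intersected with a fixed set.

Put $\hat\eta=fT^{-1}$ and $\Gamma=\max_{i,l}|(T^{-1})_{il}|$. Let $X_i$ be the set where the corrected label is $i$. For each $l\ne i$, replace every label $\tilde y$ by
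$$\frac12+\frac{(T^{-1})_{\tilde y i}-(T^{-1})_{\tilde y l}}{4\Gamma}\in[0,1].$$
Its conditional mean is $1/2+(\eta_i-\eta_l)/(4\Gamma)$. Run Procedure 1 on $X_i$ with the classifier $1/2+(\hat\eta_i-\hat\eta_l)/(4\Gamma)$, threshold $1/2$ and level $\alpha/N_c^2$. Let $B$ be the sum of the outputs over all pairs $(i,l)$.

If a point of $X_i$ is not overconfident for any $l$, then (1) gives $\eta_i>\eta_l$ there for all $l\ne i$. Its corrected label is then the Bayes label. A union bound over the pairs shows that $B$ is a certificate.

On $\mathcal G(\epsilon)$, each coordinate of $\hat\eta-\eta$ is at most $N_c\Gamma\epsilon$ in absolute value. On $X_i$, the difference $\hat\eta_i-\hat\eta_l$ is at least the gap between the two largest coordinates of $\hat\eta$. That gap is within $2N_c\Gamma\epsilon$ of the corresponding gap of $\eta$. So (2) holds for each pair, and the upper bound follows.

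For the lower bound, use the binary examples of Section 2.2.1 with true conditional probability $(\eta,1-\eta,0,\dots,0)$. Replace each classifier $\kappa\eta^b+\tau_{01}$ by $(\eta^b,1-\eta^b,0,\dots,0)T$. The examples that belonged to $\mathcal G(\epsilon)$ still do. The divergence in Lemma 2 was bounded for clean labels, and passing them through $T$ cannot increase it. The rest of the argument is unchanged. ∎
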